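# A Sharp Sparsity Budget for the Proximal Iteratively Reweighted Algorithm with Parallel Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines where the Proximal Iteratively REweighted algorithm with Parallel Splitting (PIRE-PS) of Lu, Wei, Lin and Yan can end up when its step sizes come from blockwise Lipschitz constants. Such steps can be too long for convergence. We show that they also repel the iterates from spurious local minima. For the smoothed $\ell_p$ problem with small parameters and slightly perturbed iterates, we classify the outcomes of PIRE-PS for almost all step sizes and every starting point. For an $m\times n$ Gaussian matrix, the splitting imposes a sharp budget $K$ on the number of nonzeros. At the lower end of the published range of constants, $K$ is the block width. If the signal has $k_0$ nonzeros and $k_0<K<m$, then PIRE-PS almost surely either diverges or recovers the signal. This window exists for every ratio $k_0/m<1$. With any safe step size, the same problem has at least $(1-m/n)\binom nm$ spurious attractors. For regular stable fixed points of the unperturbed algorithm, we prove recovery below the same threshold $K=m$, for every smooth concave penalty and every regularization parameter.

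## Introduction

This paper concerns the problem
$$
\min_{x\in\mathbb R^n}F(x)=\lambda\Phi(x)+\tfrac12\|Ax-b\|^2,\qquad \Phi(x)=\sum_i\phi(|x_i|),\quad \phi(t)=(t+\epsilon)^p, \tag{1}
$$
where $0<p<1$, $\lambda,\epsilon>0$, and $A\in\mathbb R^{m\times n}$ with $m<n$. PIRE-PS (Lu et al. 2014) splits $A=[A_1,\dots,A_S]$ and updates all blocks at once, with step $1/\mu_s$ on block $s$. Let $M$ be the diagonal matrix that carries $\mu_s>0$ on block $s$. Our classification uses two conditions:

- **C1** $A$ has rank $m$, and $2M-A^TA$ is nonsingular.
- **C2** $b=b_0+e$, where $b_0\ne0$ is fixed and $\|e\|\le\lambda$.

Call $M$ *safe* if $A^TA\prec2M$. Safe steps decrease $F$. For the squared loss, Lu et al. permit the much longer steps
$$
\mu_s=\theta\|A_s\|^2,\qquad \theta>\tfrac12, \tag{2}
$$
and Theorem 3 of their supplement asserts descent and boundedness under this rule. Its proof uses the inequality $\|\sum_sA_sd_s\|^2\le\sum_s\|A_s\|^2\|d_s\|^2$, which is false, and the assertion fails too. Take $A=[1,1]$, $b=0$ and $\mu_1=\mu_2=2/3$. One step maps $(t,t)$ to $(t',t')$ with $|t'|\ge2|t|-\frac32\lambda\phi'(0)$, so large starting points diverge.

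Nevertheless, PIRE-PS performs very well in their experiments with Gaussian matrices and $S=20$. This suggests a question: **when PIRE-PS does not diverge, what does the splitting make it select?** The fixed points do not depend on $M$, so the answer must come from the dynamics.

### Related Works

Safe constants for parallel updates are given by Bradley et al. (2011) and Richtárik and Takáč (2016). Ablin et al. (2019) observe that soft thresholding tolerates longer steps on a sparse support. They compute the Gaussian limit of the relevant constant for a support independent of $A$. Feng and Selesnick (2025) give a local stability condition of the same kind. These results say when a given sparse solution survives a long step. They do not exclude other outcomes.

Every basic solution of $Ax=b$ is a local minimizer of the constrained $\ell_p$ problem (Ge, Jiang, and Ye 2011). Damped or randomized reweighting avoids strict saddles (Bai et al. 2024; Yu and Huang 2027), but it does not avoid these minima. The standard guarantees for nonconvex penalties either assume that the stationary point is sparse (Zhang and Zhang 2012) or add a side constraint (Loh and Wainwright 2015). Both need at least order $k_0\log(n/k_0)$ measurements. For hard thresholding, a longer step shrinks the set of fixed points, but the sparsity level is an input (Beck and Eldar 2013; Cartis and Thompson 2015).

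The principle that long steps reject sharp minima is well known for smooth gradient descent (Wu, Ma, and E 2018). It has been linked to sparsity in diagonal linear networks (Nacson et al. 2022; Sanyal, Jacobs, and Burkholz 2026).

We borrow three ideas. Two-step energies come from the theory of synchronous neural networks (Goles and Olivos 1980; Marcus and Westervelt 1989). Identifying attractors through small random perturbations goes back at least to Ruelle (1981). Lower tails for the largest singular value were derived from bidiagonal models by Ledoux and Rider (2010).

### Contributions

Theorem 1 classifies the long-run behavior of perturbed PIRE-PS, whether or not $M$ is safe. In particular, it rules out large cycles and chaotic attractors. Theorem 2 shows that rule (2) imposes a sharp sparsity budget on all supports of a Gaussian matrix simultaneously.

Theorem 3 then gives the exact window in which the signal is the only possible outcome other than divergence. No side constraint is used, and the window extends to the information-theoretic limit $k_0/m\to1$ (Wu and Verdú 2010). Theorem 4 treats stable fixed points with no perturbation and no smallness assumption, and its constants do not grow with the dimension. To our knowledge, no earlier result excludes the spurious attractors of a reweighted or thresholded gradient method over this whole range.

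## PIRE-PS and a Two-Step Energy

Write $r(x)=b-Ax$, $w_i(x)=\phi'(|x_i|)$, $w_0=\phi'(0)=p\epsilon^{p-1}$ and $\|x\|_M^2=x^TMx$. Define
$$
P(u,v)=\arg\min_x\ \lambda\langle w(u),|x|\rangle-\langle A^Tr(v),x\rangle+\tfrac12\|x-v\|_M^2. \tag{3}
$$
This continuous map soft-thresholds $v+M^{-1}A^Tr(v)$ at the levels $\lambda w_i(u)/M_{ii}$. PIRE-PS evaluates the weights and the gradient at the same point. We allow a small error in each step:
$$
x^{k+1}=P(x^k,x^k)+\xi^k,\qquad \|\xi^k\|\le\eta\le\lambda. \tag{4}
$$
Any sequence satisfying (4) is called a *path*. The original algorithm is the case $\eta=0$. A statement about all starting points needs some error, because spurious minima are exact fixed points.

In this section and the next, the constants $c,C>0$ depend only on $A,M,b_0,p$, and $C_\epsilon$ may also depend on $\epsilon$. Their values may change from line to line.

First consider the residual. Thresholding moves each coordinate by at most its level, so
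$$
x^{k+1}=x^k+M^{-1}A^Tr(x^k)+g^k,\qquad \|g^k\|\le C_\epsilon\lambda. \tag{5}
$$
Hence $r(x^{k+1})=Hr(x^k)-Ag^k$, where $H=I-AM^{-1}A^T$. By (C1), the moduli of the eigenvalues of the symmetric matrix $H$ are at distance at least some $\gamma\in(0,1)$ from $1$.

Split $r=r_++r_-$ along the eigenspaces with moduli above and below $1$. Choose $R=C_\epsilon\lambda$ so that $\|Ag^k\|\le\gamma R/2$ always holds, and put
$$
\mathcal D=\{x:\|r_+(x)\|>R\},\qquad \Omega=\{x:\|r_+(x)\|\le R,\ \|r_-(x)\|\le R\}.
$$
In $\mathcal D$, each step multiplies $\|r_+\|$ by at least $1+\gamma/2$. From any point, the next value of $\|r_-\|$ is at most $(1-\gamma/2)\max\{\|r_-\|,R\}$. Therefore **every path either enters $\mathcal D$ and diverges geometrically, or eventually stays in $\Omega$**. In $\Omega$, its steps have length at most $C_\epsilon\lambda$, by (5).

Second, since $F$ need not decrease, we use the symmetric energy
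$$
E(u,v)=\tfrac12\|u-v\|_M^2+\langle r(u),r(v)\rangle+\lambda\Phi(u)+\lambda\Phi(v). \tag{6}
$$
By concavity, $\Phi(x)\le\Phi(u)+\langle w(u),|x|-|u|\rangle$. So, up to a constant, the objective in (3) is a strongly convex majorant of $E(\cdot,v)$ that touches it at $u$. For every $M$, it follows that
$$
E(v,P(u,v))\le E(u,v)-\tfrac12\|P(u,v)-u\|_M^2. \tag{7}
$$
Inequality (7) concerns weights that are one iteration old. The difference from PIRE-PS is controlled by the boundedness of $\phi''$:
$$
\|P(u,v)-P(v,v)\|\le C_\epsilon\lambda\|u-v\|. \tag{8}
$$

## Convergence Analysis of PIRE-PS

Call an index set $T$ *admissible* if
$$
0\prec A_T^TA_T\prec2M_T,
$$
where $A_T$ is the column submatrix and $M_T$ is the principal submatrix. Subsets of admissible sets are admissible. Let $\mathcal X$ be the finite set of solutions of $Ax=b_0$ whose support is admissible.

**Theorem 1.** *Assume (C1) and (C2). For every sufficiently small $\epsilon$ there is $\lambda_\epsilon>0$ such that the following properties hold for $\lambda\le\lambda_\epsilon$.*

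1. *If $\hat x\in\mathcal X$ and $\|x^0-\hat x\|\le c\lambda w_0$, then every path from $x^0$ satisfies $\limsup_k\|x^k-\hat x\|\le C\lambda$. If $\eta=0$, the path converges to a strict local minimizer of $F$.*
2. *Let $C_\epsilon\lambda^2\le\eta\le\lambda$, and let the $\xi^k$ be independent and uniform on the ball of radius $\eta$. Then for every $x^0$, almost surely, either $\|x^k\|\to\infty$ or $\limsup_k\|x^k-\hat x\|\le C\lambda$ for some $\hat x\in\mathcal X$.*

**Proof.** Taking $\epsilon$ small makes $w_0$ large. We always choose $\lambda$ last.

*Step 1: each $\hat x\in\mathcal X$ has a trapping neighborhood.* Let $J$ be the support of $\hat x$, let $a$ be its smallest nonzero magnitude, and write $z=x-\hat x$. For $0<c_2\le c_1$, put
$$
U(\hat x)=\{x:\ \|z_J\|_M<c_1\lambda w_0,\ \ \|z_{J^c}\|<c_2\lambda w_0\}.
$$
For small $\lambda$ and $x\in U(\hat x)$, we have $w_j(x)\ge w_0/2$ outside $J$. On $J$ we have $|x_i|\ge a/2$, and hence $w_i(x)\le C$.

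The vector to be thresholded differs from $\hat x$ by at most $C(c_1w_0+1)\lambda$. Take $c_1$ small and $w_0$ large. Then the coordinates outside $J$ lie strictly below their thresholds, and those in $J$ keep their signs.

By admissibility, $I-M_J^{-1}A_J^TA_J$ has norm $\sigma<1$ with respect to $\|\cdot\|_M$. One step therefore gives
$$
\|z_J^{k+1}\|_M\le\sigma\|z_J^k\|_M+C\|z^k_{J^c}\|+C\lambda,\qquad \|z^{k+1}_{J^c}\|\le\lambda. \tag{9}
$$
Choose $c_2$ with $Cc_2\le(1-\sigma)c_1/2$. For large $w_0$, (9) shows that no path leaves $U(\hat x)$ and that $\limsup\|z^k\|\le C\lambda$.

If $\eta=0$, the iterates are supported on $J$ after one step. There the iteration is a contraction of modulus at most $\sigma+C\lambda$, since $|\phi''|\le C$ on $[a/2,\infty)$. At the limit, the optimality inequalities outside $J$ are strict and the Hessian on $J$ is positive definite. This proves part 1.

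*Step 2: if no path from $x^0$ meets $\mathcal D$, then paths come arbitrarily close to a local minimizer of $E$.* In this case some path reaches a point $y\in\Omega$, and all paths from $y$ stay in $\Omega$. Let $\mathcal R$ be the closure of the set of pairs of consecutive points on paths from $y$. For $(u,v)\in\mathcal R$,
$$
\|r(u)\|,\ \|r(v)\|,\ \|u-v\|\le C_\epsilon\lambda. \tag{10}
$$
By (8) and (10), the lower bound on $\eta$ can be chosen so that $\|P(u,v)-P(v,v)\|\le\eta/2$ on $\mathcal R$. Using the continuity of $P$ for limit pairs, we obtain
$$
(u,v)\in\mathcal R,\quad \|u'-P(u,v)\|<\eta/2\quad\Longrightarrow\quad (v,u')\in\mathcal R. \tag{11}
$$

On $\mathcal R$ we have $E(u,v)\ge\lambda\Phi(u)+\lambda\Phi(v)-C_\epsilon\lambda^2$. So $E$ attains its minimum over $\mathcal R$, say at $(u,v)$. By (7) and (11), $P(u,v)=u$. Then $(v,u)$ is also a minimizer in $\mathcal R$, and so $P(v,u)=v$.

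For $u'$ near $u$, (11) gives $(v,u')\in\mathcal R$, and $P(v,u')$ is near $v$. A second use of (11) gives $(u',v')\in\mathcal R$ for all $v'$ near $v$. Thus $(u,v)$ is an interior point of $\mathcal R$, and hence a local minimizer of $E$.

*Step 3: this point $u$ lies in some $U(\hat x)$.* Let $T=\operatorname{supp}u\cap\operatorname{supp}v$, and let $d\ne0$ be supported on $T$. The quadratic part of $E$ has second derivative $2\|Ad\|^2$ along $(d,d)$, and $4\|d\|_M^2-2\|Ad\|^2$ along $(d,-d)$. Along both directions the penalty has a strictly negative second derivative. Local minimality forces both displayed quantities to be positive, so $T$ is admissible.

Outside $T$, one of $u_i,v_i$ vanishes, and so $|u_i|\le|u_i-v_i|$. With (10) and (C2), this gives $\|A_Tu_T-b_0\|\le C_\epsilon\lambda$. There are finitely many sets $T$, so for small $\lambda$ the vector $b_0$ lies in the range of $A_T$. We obtain $\hat x\in\mathcal X$ with support $J\subseteq T$ such that
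$$
z=u-\hat x,\qquad z'=v-\hat x,\qquad \rho:=\|(z,z')\|\le C_\epsilon\lambda.
$$

This bound may exceed the radius of $U(\hat x)$, so we improve it. Along the ray from $(\hat x,\hat x)$ through $(u,v)$,
$$
E(\hat x+tz,\hat x+tz')=qt^2-t\langle e,A(z+z')\rangle+\|e\|^2+\lambda\pi(t),
$$
where $\pi(t)=\Phi(\hat x+tz)+\Phi(\hat x+tz')$ and
$$
q=\tfrac14\|A(z+z')\|^2+\tfrac14(z-z')^T(2M-A^TA)(z-z').
$$
Near $t=1$, every coordinate is either identically zero or of constant sign, so $\pi$ is smooth and concave there. The second-order condition at $t=1$ gives $q\ge0$.

Put $\beta=\|(z_{J^c},z'_{J^c})\|$. For small $\lambda$, the weights at $u$ and $v$ are at least $w_0/2$ outside $J$ and at most $C$ on $J$. Hence $\pi'(1)\ge w_0\beta/2-C\rho$. The first-order condition now gives
$$
2q+\tfrac12\lambda w_0\beta\le C\lambda\rho. \tag{12}
$$
Since $q\ge0$, we get $\beta\le C\rho/w_0$.

The form $q$ is positive definite on pairs supported on the admissible set $J$. Therefore $q\ge c\rho^2-C\beta\rho\ge c\rho^2/2$ for large $w_0$. By (12), $\rho\le C\lambda$, with $C$ independent of $\epsilon$. So $u\in U(\hat x)$ when $w_0$ is large.

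*Step 4: the random path.* Let $\mathcal G$ be the open set $\mathcal D\cup\bigcup_{\hat x\in\mathcal X}U(\hat x)$. By Steps 2 and 3, from every starting point some path reaches $\mathcal G$. By continuity, so do all paths with nearby starting point and nearby errors. By compactness, the probability $h(x)$ of ever reaching $\mathcal G$ from $x$ has a positive lower bound on each ball.

Lévy's zero-one law gives $h(x^k)\to0$ almost surely on the event that $\mathcal G$ is never reached. On that event, therefore, $\|x^k\|\to\infty$. A path that enters $\mathcal D$ also diverges, and a path that enters $U(\hat x)$ is covered by Step 1. ∎

Three remarks help to interpret Theorem 1.

1. If $M$ is safe, every basic solution belongs to $\mathcal X$ and traps the algorithm. If $M$ is unsafe, $\mathcal D$ is a nonempty open set. Discarding basic solutions and risking divergence thus go together.
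2. Lu et al. start from the $\ell_1$-regularized solution. Suppose that $\hat x\in\mathcal X$ is the unique minimizer of $\|x\|_1$ subject to $Ax=b_0$. Then this starting point is within $O(\lambda)$ of $\hat x$ (Grasmair, Haltmeier, and Scherzer 2011), with a constant independent of $\epsilon$. For small $\epsilon$, part 1 applies, and the unperturbed algorithm converges even if $M$ is unsafe.
3. The lower bound on $\eta$ is used only to obtain (11). For small $\lambda$ it is far below the thresholds, which have order $\lambda$.

## Multiple Splitting of Gaussian Matrices

In this section, $A$ has independent $N(0,1)$ entries.

### The Sparsity Budget

Split $A$ into blocks of width $B=n/S$, and choose $M$ by rule (2). We let $m,n,B\to\infty$ with $\log n=o(\min\{m,B\})$. Define the *budget*
$$
K=\left(\sqrt{2\theta}\,\big(\sqrt m+\sqrt B\big)-\sqrt m\right)^2. \tag{13}
$$
Note that $K\ge2\theta B$, and that $K\downarrow B$ as $\theta\downarrow1/2$.

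**Theorem 2.** *Fix $\delta\in(0,1)$ and a deterministic set $T_0$ with $|T_0|\le m$. With probability tending to one, the following properties hold for all $\theta>1/2$.*

1. *Every admissible set has fewer than $(1+\delta)K$ elements.*
2. *If $|T_0|\le(1-\delta)K$, then $T_0$ is admissible.*
3. *If $m\le(1-\delta)K$, then all but a fraction $1/n$ of the $m$-element sets are admissible.*

**Proof.** Let $G$ be a standard Gaussian $m\times j$ matrix. The upper tail
$$
\mathbb P\big(\|G\|>\sqrt m+\sqrt j+2\sqrt{\log n}\big)\le n^{-2} \tag{14}
$$
is standard (Davidson and Szarek 2001). The lower tail is much thinner, and this is what allows a union bound over all supports.

Put $d=\min\{m,j\}$ and $d'=\max\{m,j\}$, and suppose that $d\ge\log n\ge1$. The singular values of $G$ are distributed as those of a bidiagonal matrix with independent entries, namely $\chi_{d'},\dots,\chi_{d'-d+1}$ on the diagonal and $\chi_{d-1},\dots,\chi_1$ next to it (Silverstein 1985). Testing this matrix on the unit vector that is constant on the first $\ell\le d$ coordinates bounds its norm from below by
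$$
Y=\frac1\ell\Big(\sum_{i=0}^{\ell-1}\chi_{d'-i}+\sum_{i=1}^{\ell-1}\chi_{d-i}\Big).
$$
Since $\mathbb E\chi_\nu\ge\sqrt{\nu-1}$,
$$
\mathbb EY\ge\sqrt m+\sqrt j-2\ell/\sqrt d-\sqrt d/\ell .
$$
Also, $Y$ is a $\sqrt{2/\ell}$-Lipschitz function of independent standard Gaussians, so $\mathbb P(Y<\mathbb EY-t)\le e^{-\ell t^2/4}$. Take $\ell=\lceil d^{2/3}\log^{1/3}n\rceil$ and $t=(8d\log n/\ell)^{1/2}$. This yields
$$
\mathbb P\big(\|G\|<\sqrt m+\sqrt j-8d^{1/6}\log^{1/3}n\big)\le n^{-2d}. \tag{15}
$$

Apply (14) and (15) to the $S\le n$ blocks. With probability tending to one, $\|A_s\|=\sqrt m+\sqrt B+o(\sqrt B)$ for all $s$. Because $K\ge2\theta B$, we get
$$
\sqrt{2\mu_s}=\sqrt m+(1+o(1))\sqrt K,\qquad\text{uniformly in } s \text{ and } \theta. \tag{16}
$$

There are at most $n^j$ sets of size $j$. So by (15), with probability $1-O(1/n)$,
$$
\|A_T\|\ge\sqrt m+(1-o(1))\sqrt{|T|}\qquad\text{for all } T \text{ with } B\le|T|\le m.
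$$
An admissible set has $|T|\le m$ and $\|A_T\|^2<2\max_s\mu_s$. Comparing with (16) proves part 1.

Almost surely, any $m$ columns are linearly independent. By (16), a set of size at most $\min\{m,(1-\delta)K\}$ is then admissible unless the event in (14) occurs for it. This proves part 2. Markov's inequality, applied to the fraction of $m$-element sets for which that event occurs, proves part 3. ∎

### Sparse Signal Recovery

**Theorem 3.** *In the setting of Theorem 2, let $b_0=Ax^\natural$, where $x^\natural$ is deterministic and has $k_0$ nonzeros, with $1\le k_0<m$. With probability tending to one, the following properties hold for all $\theta>1/2$.*

1. *If $(1+\delta)K\le k_0$, then $\mathcal X$ is empty.*
2. *If $k_0\le(1-\delta)K$ and $(1+\delta)K\le m$, then $\mathcal X=\{x^\natural\}$.*
3. *If $m\le(1-\delta)K$, then $\mathcal X$ contains at least $\big(1-\frac{m+1}n\big)\binom nm$ points other than $x^\natural$.*

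**Proof.** Let $J=\operatorname{supp}x^\natural$. If $T\not\supseteq J$, then $b_0$ has a nondegenerate Gaussian summand independent of $A_T$. If also $|T|<m$, then almost surely $b_0$ is outside the range of $A_T$. Any $m$ columns are independent, so $x^\natural$ is the only solution with fewer than $m$ nonzeros. Parts 1 and 2 now follow from Theorem 2 with $T_0=J$.

Each $m$-element set $T\not\supseteq J$ carries a solution different from $x^\natural$. That solution must have support exactly $T$. At most a fraction $m/n$ of the $m$-element sets contain $J$, so part 3 follows from part 3 of Theorem 2. ∎

Almost surely, (C1) holds for all but at most $m$ values of $\theta$. Theorem 1 then turns the three cases into statements about the perturbed algorithm, for small $\epsilon$ and $\lambda$:

- In case 1, it diverges almost surely from every starting point.
- In case 2, it almost surely either diverges or recovers $x^\natural$ to accuracy $O(\lambda)$. Recovery occurs from an open set of starting points.
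- In case 3, each of the many spurious solutions traps it.

The last proof also shows that every safe $M$ has at least $(1-m/n)\binom nm$ spurious traps.

As $\theta\downarrow1/2$, the window of case 2 becomes
$$
k_0<B<m .
$$
That is, **the blocks should be wider than the sparsity and narrower than the number of measurements.** For $\theta=1$, the upper limit is $B<(\sqrt2-1)^2m$.

All five instances in Table 1 of Lu et al. have $k_0=0.02n$, $B=0.05n$ and $m\ge0.2n$, so they satisfy $k_0<B<m$. Those experiments use noise larger than $\lambda$, a decreasing $\epsilon$ and an unreported $\theta$, so Theorem 1 does not literally cover them.

### Arbitrary Penalties and Regularization Parameters

The thresholds on $\epsilon$ and $\lambda$ in Theorem 1 depend on $A$. For fixed points we can remove both thresholds, as well as the perturbation.

Let $\phi\in C^2[0,\infty)$ be any nondecreasing concave function, and set $\eta=0$. Call a fixed point $x$ *regular* if $|(A^Tr(x))_j|<\lambda\phi'(0)$ whenever $x_j=0$. Call it *stable* if it is Lyapunov stable. By (16), the condition $K<m$ corresponds to $\mu_s<2m$.

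**Theorem 4.** *Let $n/m\to\nu\in(1,\infty)$, fix $0<\alpha<\alpha'<1$, and let $x^\natural$ be deterministic. There is $C=C(\nu,\alpha')$ such that the following holds with probability tending to one. For all $M$ with $\max_s\mu_s\le2\sqrt\alpha\,m$, all such $\phi$, all $\lambda>0$ and all $e\in\mathbb R^m$, every regular stable fixed point $x$ of PIRE-PS with $b=Ax^\natural+e$ satisfies*
$$
\|x\|_0<\alpha'm,\qquad \|x-x^\natural\|\le C\,\frac{\|e\|+\lambda\phi'(0)}{\sqrt m}.
$$

The proof is given in the Supplementary Material. The constant $2$ is sharp. When $\mu_s\ge(2+\delta)m$, part 3 of Theorem 3 and Step 1 above provide regular stable fixed points with $m$ nonzeros, and these stay away from $x^\natural$ as $\lambda\to0$.

## Conclusions

The blockwise step rule of PIRE-PS does not guarantee convergence, but it has a precise effect on what the algorithm can select. For Gaussian matrices it sets a sparsity budget. When the budget lies between the sparsity of the signal and the number of measurements, the signal is the only attractor left apart from infinity.

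We do not bound the probability of divergence or the time needed for recovery. In particular, we do not claim an efficient algorithm beyond the range where $\ell_1$ minimization succeeds. It remains open whether part 2 of Theorem 1 holds with $\eta=0$ for almost every starting point, and whether its constants can be made independent of the dimension.

## Supplementary Material

### Proof of Theorem 4

**Proof.** With probability tending to one, every column of $A$ has squared norm at most $2m$. Moreover, $\|A\|\le C_A\sqrt m$ and $\|A^Ty\|\ge c_A\sqrt n\,\|y\|$ for all $y$, with constants depending only on $\nu$ (Davidson and Szarek 2001). We intersect all the events below with this one.

*Step 1: stability confines a spectrum.* Near a regular fixed point $x$ with support $J$, the iteration is $C^1$ and its coordinates outside $J$ vanish. The block of its Jacobian on $J$ is
$$
I-M_J^{-1}(A_J^TA_J-D_J),\qquad D_{ii}=-\lambda\phi''(|x_i|)\ge0 .
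$$
Stability forces the spectral radius to be at most $1$. Hence, for every $T\subseteq J$,
$$
0\preceq A_T^TA_T-D_T\preceq4\sqrt\alpha\,m\,I. \tag{17}
$$
The diagonal entries in (17) give $0\le D_{ii}\le2m$.

*Step 2: no set of size $j=\lceil\alpha'm\rceil$ satisfies (17) for any such $D$.* Fix $T$ with $|T|=j$. Put $\tau=\sqrt{\alpha'}-\sqrt\alpha$ and $\ell=\lfloor\zeta m\rfloor$, where $\zeta>0$ is a small constant.

Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $A_T^TA_T$ for its $\ell$ largest and $\ell$ smallest eigenvalues. Define $s_\pm\ge0$ by $s_\pm^2=\ell^{-1}\operatorname{tr}(\Pi_\pm A_T^TA_T)$. Taking traces of (17) against $\Pi_\pm$ gives
$$
s_+^2-s_-^2\le4\sqrt\alpha\,m+\frac{2m}\ell\sum_i\big|(\Pi_+-\Pi_-)_{ii}\big|. \tag{18}
$$

By the Marchenko–Pastur law and the bound on $\|A\|$, the quantities $s_\pm/\sqrt m$ converge in probability. Their limits tend to $1\pm\sqrt{\alpha'}$ as $\zeta\to0$. Fix $\zeta$ so that the limit of $(s_+^2-s_-^2)/m$ exceeds $4\sqrt{\alpha'}-\tau$.

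By Mirsky's inequality for singular values, $s_\pm$ are $\ell^{-1/2}$-Lipschitz functions of the entries of $A_T$. Gaussian concentration about the median gives, for large $m$,
$$
\mathbb P\big(s_+^2-s_-^2<(4\sqrt{\alpha'}-2\tau)m\big)\le e^{-cm^2}. \tag{19}
$$

By rotation invariance, $\Pi_+-\Pi_-$ has the law of $VZV^T$. Here $V$ is Haar distributed on $SO(j)$, and $Z$ is a fixed traceless diagonal matrix with entries in $\{0,\pm1\}$. For a diagonal sign matrix $\Sigma$, the function $V\mapsto\operatorname{tr}(VZV^T\Sigma)$ has mean zero and is $2\sqrt j$-Lipschitz in the Frobenius norm.

An $L$-Lipschitz function on $SO(j)$ exceeds its mean by $t$ with probability at most $e^{-c'jt^2/L^2}$, for an absolute constant $c'>0$ (Meckes 2019, Chapter 5). A union bound over $\Sigma$ gives
$$
\mathbb P\Big(\sum_i\big|(\Pi_+-\Pi_-)_{ii}\big|>\tau\ell/2\Big)\le2^je^{-cm^2}. \tag{20}
$$

There are at most $2^n$ sets $T$, and $n=O(m)$. So with probability tending to one, the events in (19) and (20) occur for none of them. Then (18) would imply $4\sqrt{\alpha'}-2\tau\le4\sqrt\alpha+\tau$, that is, $4\tau\le3\tau$. This contradiction proves $\|x\|_0\le j-1<\alpha'm$.

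*Step 3: sparse fixed points are accurate.* The vector $x-x^\natural$ lies in one of at most $2^n$ deterministic subspaces $\mathbb R^T+\mathbb Rx^\natural$ with $|T|=j-1$. Each has dimension at most $j$. For $0<t<1$, take a $t$-net of the unit sphere of each subspace, with at most $(3/t)^j$ points.

For a fixed unit vector $v$, we have $\mathbb P(\|Av\|\le s\sqrt m)\le(2s)^m$. The probability that some net point has $\|Av\|\le2C_At\sqrt m$ is therefore at most
$$
2^n(3/t)^j(4C_At)^m .
$$
Since $j/m\to\alpha'<1$, this tends to zero for a small enough $t=t(\nu,\alpha')$. Approximating by net points and using $\|A\|\le C_A\sqrt m$, we obtain
$$
\|A(x-x^\natural)\|\ge C_At\sqrt m\,\|x-x^\natural\|. \tag{21}
$$

Finally, every fixed point satisfies $\|A^Tr(x)\|_\infty\le\lambda\phi'(0)$, and so $\|r(x)\|\le\lambda\phi'(0)/c_A$. Since $A(x-x^\natural)=e-r(x)$, the error bound follows from (21). ∎
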